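# A Waterbed Law for Client-Side Conflict Resolution in Federated Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In client-centric methods such as FIRM, each client mixes its own objective gradients and the server only averages. Heterogeneity $\zeta$ then leaves a worst-case floor $\Phi(\zeta)$ under the Pareto-stationarity gap. Clients do not know $\zeta$, so a mixing rule must be judged by its whole curve $\Phi$. We study which curves are possible for exact gradients, smooth nonconvex objectives, a fixed number of objectives, dimension at least three, and arbitrarily many clients.

Consider any deterministic rule with fading memory whose steady-state step harms no local objective at a rate above $\varepsilon$. We prove that
$$\frac{\varepsilon}{Z}\,\frac{\sqrt{\Phi(\zeta)}}{\zeta^2}+\int_\zeta^Z\frac{\sqrt{\Phi(t)}}{t^2}\,dt=\Omega(1)\qquad(0<\zeta\le Z\le\sqrt\varepsilon).$$
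Conversely, every target curve that satisfies this inequality and has $\Phi(\zeta)/\zeta^2$ nondecreasing is guaranteed by a stateless rule, up to constant factors in its value and argument.

Consequently, no rule in the class has floor $o(\zeta^4)$ uniformly in the gradient size. A rule that beats FIRM's order $\zeta^4/\varepsilon$ by a large factor $N$ at one small heterogeneity level loses a factor $\Omega(N)$ at another.

## 1 Introduction

Federated alignment of a language model must balance several rewards without pooling the data. Resolving their conflicts at the server takes one gradient per objective from each client (Yang et al., 2023), or compression and further coordination (Askin et al., 2025). FIRM (Anonymous, 2026) has each client solve a multiple-gradient descent (MGDA) subproblem with a quadratic regularizer of strength $\beta$. Clients then choose different weights, an effect that paper calls *multi-objective disagreement drift*. For an actor–critic variant with $M$ objectives, it bounds the contribution of heterogeneity by $O(M^{3/2}\zeta/\beta)$.

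That bound is smallest at $\beta=\infty$, where the weights are fixed and no conflict is resolved. A fair comparison must therefore fix how much a local step may harm an objective. It must also use one rule for all $\zeta$, because heterogeneity cannot be read from a single client's gradients. This leads to our question: *Can any local rule resolve conflicts as well as FIRM and drift less, without knowing how heterogeneous the clients are?*

For deterministic rules with fading memory, the answer is no, up to constants. Lowering the floor at one heterogeneity level raises it at another. We borrow the name *waterbed* from the similar effect in feedback control (Bode, 1945).

In the exact-gradient model of Section 2, we contribute three results. 1) We prove an integral inequality for the floor of every such rule, assuming neither continuity nor rotation invariance. 2) We prove a converse for all target curves that grow at least quadratically. 3) We deduce the sharp price of improving on FIRM at one level.

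**Additional Related Work.** Appendix A discusses the closest results and credits the techniques we borrow.

## 2 Problem Formulation

An *instance* consists of a starting point and objectives $J^{j,c}:\mathbb R^d\to\mathbb R$, for $j\in[M]$ and clients $c\in[C]$, where $M\ge2$. The objectives are to be maximized. They are bounded and have bounded first and second derivatives.

Let $A_c(\theta)$ have columns $\nabla J^{j,c}(\theta)$. Bars denote client averages, $\Delta_M$ is the simplex, and $u=\mathbf 1/M$. Following Anonymous (2026), the instance has *heterogeneity at most $\zeta$* if $\|A_c(\theta)-\bar A(\theta)\|_F\le\zeta$ for all $c$ and $\theta$. The stationarity gap is
$$\mathcal G(A)=\min_{\lambda\in\Delta_M}\|A\lambda\|^2,\qquad \mathcal G(\theta)=\mathcal G(\bar A(\theta)).$$
Clients take steps $\theta^c_{t+1}=\theta_t^c+\alpha A_c(\theta_t^c)\lambda_t^c$. The server averages their models every $K$ steps, for a fixed $K\ge1$.

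**Definition 2.1 (Rule).** A *rule* is a deterministic map, shared by all clients, from a client's current and past gradient matrices to $\lambda_t^c\in\Delta_M$. It has *fading memory* if the following holds for every $A$. When $A$ is presented $n$ times in a row, the average of the $n$ outputs tends to a limit $\phi(A)$, uniformly over earlier inputs from any bounded set.

This covers all stateless rules, all rules with a finite window, and fixed-rate exponential smoothing of either.

**Definition 2.2 (Safety).** The rule is *$\varepsilon$-safe* if $\langle g,A\phi(A)\rangle\ge-\varepsilon$ for every matrix $A$ and every column $g$ of $A$.

**Definition 2.3 (Floor).** For $R\in(0,\infty]$, let
$$\Phi_R(\zeta)=\sup\ \limsup_{\alpha\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathcal G(\bar\theta_t).$$
The supremum is over instances with any number of clients, heterogeneity at most $\zeta$, and gradient norms at most $R$. Write $\Phi=\Phi_\infty$, and call $\omega_R(\zeta)=\sqrt{\Phi_R(\zeta)}/\zeta$ the *relative floor*.

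Both main theorems use the functional
$$W_f(\zeta,Z)=\frac{\varepsilon f(\zeta)}{\zeta Z}+\int_\zeta^Z f(t)\,\frac{dt}{t},\qquad 0<\zeta\le Z\le\sqrt\varepsilon .$$

## 3 A Rule for a Prescribed Floor

**Regularized MGDA.** For $b>0$, define
$$S_b(A)^2=\min_{\lambda\in\Delta_M}\ \|A\lambda\|^2+b\|\lambda-u\|^2,$$
and let $\lambda_b(A)$ be the minimizer. FIRM, as given by its Eq. (1), is the stateless rule $\lambda_{\beta/2}$. It is $\beta/8$-safe by Lemma B.1.

**Changing the Regularizer Across Scales.** A strong regularizer drifts little, and it is safe when $S_b(A)$ is small. We therefore move gradually from strong regularizers to weak ones, at a speed set by a nondecreasing target $f:(0,\infty)\to(0,\infty)$.

Put $P(s)=4\int_s^{\sqrt\varepsilon}f(t)\,dt/t$. For integers $0\le i<P(0^+)+1$, let $s_i=P^{-1}(i)$ if $i<P(0^+)$, and let $s_i=0$ otherwise. Set
$$s_{-1}=\sqrt\varepsilon,\qquad b_i=\varepsilon^2/s_{i-1}^2,\qquad S_i=S_{b_i}.$$

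> **Algorithm 1** (client weights for a gradient matrix $A$)
>
> 1. Compute $s(A)=\min\{\sqrt\varepsilon,\ \inf_i\max(s_i,S_i(A))\}$.
> 2. If $s(A)=0$, which happens exactly when $Au=0$, return $u$.
> 3. Otherwise return $\sum_i a_i(s(A))^2\,\lambda_{b_i}(A)$, where $a_i(s)=\cos\big(\tfrac\pi2\min\{1,|P(s)-i|\}\big)$.

At most two of the $a_i$ are nonzero, and their squares sum to one. Communication is the same as in FIRM.

## 4 Theoretical Analysis

**Theorem 4.1 (Waterbed Inequality).** *There are absolute constants $c_0,\Lambda_0>0$ such that the following holds for $d\ge3$. Every $\varepsilon$-safe rule with fading memory satisfies*
$$W_{\omega_R}(\zeta,Z)\ge c_0M^{-3/2}$$
*whenever $0<\zeta\le Z\le\sqrt\varepsilon$ and $\Lambda_0\sqrt M\,\varepsilon/Z\le R\le\infty$.*

**Theorem 4.2 (Converse).** *Let $f$ be positive and nondecreasing, with $W_f(\zeta,Z)\ge1$ for all $0<\zeta\le Z\le\sqrt\varepsilon$. Then Algorithm 1 is $\varepsilon$-safe.*

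*Consider an instance with heterogeneity at most $\zeta$ whose objectives are $L$-smooth, with gradient norms at most $R$ and oscillation at most $\Delta$. If $4\sqrt M\alpha KLR\le\zeta$, then*
$$\frac1T\sum_{t<T}\mathcal G(\bar\theta_t)\le\underbrace{\frac{8\Delta}{\alpha T}}_{\text{optimization}}+\underbrace{\Lambda\alpha KLR^2}_{\text{step size}}+\underbrace{\Lambda\zeta^2f(\Lambda\zeta)^2}_{\text{disagreement}},$$
*where $\Lambda$ depends only on $M$. In particular, $\Phi(\zeta)\le\Lambda\zeta^2f(\Lambda\zeta)^2$ for all $\zeta>0$. FIRM satisfies the same bound with last term $\Lambda\zeta^4/\beta$.*

**Interpretation of the Bounds.** For fixed $M$ and nondecreasing relative floors, a constant lower bound on $W$ is necessary and sufficient, up to constants in value and argument. The first term of $W$ is the price of reacting to conflicts already at scale $\zeta$. The integral is the price of starting to react somewhere between $\zeta$ and $Z$. Safety forces a rule to pay one of the two.

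**Remark 4.3 (Reinforcement-Learning Instances).** Every instance can be realized under FIRM's Assumptions 4.1–4.4. Suppose $|J^{j,c}|\le H$ and the discount factor is $\gamma_0$. Use one state, actions $(j,c,\pm)$, and the policy
$$\pi_\theta(j,c,\pm)=\frac{1}{2MC}\Big(1\pm\frac{J^{j,c}(\theta)}{2H}\Big).$$
Let client $c$'s $j$th reward be $4MCH(1-\gamma_0)$ on action $(j,c,+)$ and zero elsewhere. Its return is $2H+J^{j,c}$. The score is bounded, and a constant feature gives an exact critic.

**Proof Sketch.** A small floor forces the averaged step to approximately ascend one fixed scalarization. Otherwise we can arrange client configurations on which all objectives lose value, and repay the loss by steady ascent in a third coordinate. This gives bounded objectives on which every iterate has a large gap.

We apply this fact at each dyadic scale. At scale $\zeta$, a very small floor forces the rule to follow the scalarized gradient even into a conflict. Small floors at the next scales carry that behavior up to scale $Z$, where it violates safety. Appendices B–D give the full proofs.

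## 5 Consequences

Fix $M$ and $d\ge3$, and let $c=c_0M^{-3/2}$. The corollaries concern $\varepsilon$-safe rules with fading memory.

**RQ1: Can one rule improve the order?**

**Corollary 5.1.** *Every such rule has $\limsup_{\zeta\to0}\Phi(\zeta)/\zeta^4>0$.*

*Proof.* Otherwise $\omega_\infty(t)=o(t)$. Choose $Z\le\sqrt\varepsilon$ with $\int_0^Z\omega_\infty(t)\,dt/t<c/2$. Letting $\zeta\to0$ contradicts Theorem 4.1. □

**RQ2: What does an improvement at one level cost?**

**Corollary 5.2.** *Let $N\ge4/c^2$, $Z=(2/c)\sqrt{\varepsilon/N}$ and $R\ge\Lambda_0\sqrt M\varepsilon/Z$. Suppose $\Phi_R(\zeta)\le\zeta^4/(N\varepsilon)$ for some $\zeta\le\sqrt\varepsilon$. Then $\zeta<Z$, and there are $t_1,t_2\in[\zeta,Z]$ with*
$$\Phi_R(t_1)\ge\frac{c^4}{16}\,\frac{N t_1^4}{\varepsilon},\qquad \Phi_R(t_2)\ge\frac{c^2\,t_2^2}{4\log^2(Z/\zeta)}.$$

*Proof.* If $\zeta\ge Z$, then $W_{\omega_R}(\zeta,\zeta)\le c/2$, which is impossible. The first term of $W_{\omega_R}(\zeta,Z)$ is at most $c/2$, so the integral is at least $c/2$. Hence $\omega_R(t)/t\ge c/(2Z)$ somewhere, and $\omega_R(t)\ge c/(2\log(Z/\zeta))$ somewhere. □

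When $N$ is of order $\varepsilon/\zeta^2$, we have $Z=O(\zeta)$. Such a rule has a second-order floor as soon as heterogeneity is underestimated by a sufficiently large constant factor.

**RQ3: Are these costs sharp?** Both are. Let $Z=\sqrt{\varepsilon/N}$ with $N\ge1$, and consider $W_f(\zeta',Z')$ for two targets.

- Take $f(t)=tZ/\varepsilon$ for $t\le Z$, and $f(t)=1$ beyond. If $\zeta'>Z$, the first term of $W_f$ is at least one. Otherwise $W_f\ge Z/Z'+\log_+(Z'/Z)\ge1$. The resulting floor is $O(t^4/(N\varepsilon))$ for $t\le Z/\Lambda$, and $O(Nt^4/\varepsilon)$ everywhere.
- Fix $\zeta_0<Z$. Take $f(t)=tZ/\varepsilon$ for $t\le\zeta_0$, and $f(t)=1/\log(Z/\zeta_0)+t/\sqrt\varepsilon$ beyond. If $\zeta'>\zeta_0$ or $Z'\le Z$, the first term is at least one. Otherwise the integral is. The floor is $O(t^4/(N\varepsilon))$ for $t\le\zeta_0/\Lambda$, and $O(t^2/\log^2(Z/\zeta_0)+t^4/\varepsilon)$ everywhere.

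**Trace Normalization.** FIRM's experiments divide the Gram matrix by its mean diagonal entry. That variant loses the fourth-order guarantee.

To see this, give clients $\pm$ the gradients $g_\pm+h_\pm/2$ and $g_\pm-h_\pm/2$, where $g_\pm=(\pm1,q)$ and $h_\pm=(2,\pm2)$. Choose $q\in[1/(1+\beta),1]$ to solve $q(4+\beta(3+q^2))=4$. The normalized subproblems give the steps $g_\pm\mp(q/2)h_\pm$, which cancel. The gap is $q^2$ and the heterogeneity is $2$. Rescaling, with objectives that are affine near the starting point, gives $\Phi(\zeta)\ge\zeta^2/(4(1+\beta)^2)$ for $M=2$.

## 6 Conclusion

For safe local rules with fading memory, the floors at different heterogeneity levels are tied together by one integral inequality. For targets that grow at least quadratically, it is the only constraint, up to constants. No rule in this class improves on FIRM's unnormalized regularizer by more than a constant at all levels.

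**Limitations.** We treat exact gradients and do not optimize the dependence on $M$. The hard instances are nonconvex, and their number of clients depends on the rule. Corollary 5.1 concerns guarantees uniform in $R$, whereas Theorem 4.1 and Corollary 5.2 also cover the stated finite $R$. The lower bound does not cover randomized rules, extra server messages, or non-fading memory, such as the $1/t$ weight averaging in FIRM's theoretical variant.

## A Related Work

**1) Bias of multi-gradient methods.** Chen et al. (2024) study the tension between optimization and conflict avoidance. Huang and Chen (2026) adapt the update to the regularity of the MGDA direction. Chen (2026) obtains an error quadratic in the gradient perturbation by using the Lipschitz continuity of the stationarity measure. Lemma B.1(a,c) adapts that argument. These works analyze particular algorithms.

**2) Limits on aggregation.** Boudou et al. (2026) show that only positively affine aggregation preserves monotonicity. Wang (2026) finds a frontier between conditioning and fixed-point error for local updates on single-objective quadratics. Theorem 4.1 instead relates the errors of one rule at different heterogeneity levels. Its statistical analogue is the cost of superefficiency (Brown and Low, 1996).

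**3) Techniques.** Lemma C.1 follows the duality between cycles and storage functions (Willems, 1972). Goujaud et al. (2023) use cycles to refute convergence of first-order methods. Our doubling argument resembles that of Hyers (1941). Using the mean objective as a potential follows Liu et al. (2021). The squared partition of unity in Algorithm 1 comes from IMS localization (Cycon et al., 1987).

## B Technical Foundations

Multiplying all objectives by a constant rescales $\zeta,Z,R,\sqrt\varepsilon,\sqrt\beta$ and $\sqrt\Phi$ alike. We therefore take $\varepsilon=1$ in the proofs.

**Lemma B.1.** *Suppose $\|A_c-\bar A\|_F\le\zeta$ for all $c$. Put $\sigma=S_b(\bar A)$ and $G_c=\langle\bar Au,A_c\lambda_b(A_c)\rangle$.*

*(a) $S_b$ is 1-Lipschitz in the Frobenius norm, and $\mathcal G\le S_b^2$. As functions of $b$, $S_b$ is nondecreasing and $S_b/\sqrt b$ is nonincreasing.*

*(b) Every column $g$ of $A$ satisfies $\langle g,A\lambda_b(A)\rangle\ge-\min\{b/4,\sqrt b\,S_b(A)\}$.*

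*(c) With $S=S_b(A_c)$, we have $G_c\ge S(S-\zeta)\ge\mathcal G(\bar A)/8-\zeta^2$. If $S\ge2\zeta$, then $G_c\ge\mathcal G(\bar A)/8$.*

*(d) If $b\ge1$, $\zeta\le1/8$ and $\sigma+\zeta<1/M$, then*
$$|G_c|\le2\sigma S_b(A_c),\qquad \bar G\ge\tfrac12\sigma^2-2\sigma\zeta^2/\sqrt b .$$

*Proof.* Part (a) follows from the definition and $\|\lambda\|\le1$.

Write $x=\lambda_b(A)-u$ and $v=A\lambda_b(A)$. First-order optimality gives
$$\langle A\lambda',v\rangle\ge\|v\|^2+b\|x\|^2-b\langle x,\lambda'\rangle\qquad(\lambda'\in\Delta_M).$$
At a vertex, the right side is at least $-b(\|x\|-\|x\|^2)$, which gives (b). At $\lambda'=u$ it equals $S_b(A)^2$, so $G_c\ge S^2-\zeta S$. The rest of (c) follows from $\mathcal G(\bar A)\le(S+\zeta)^2$.

In (d), the minimizers for $\bar A$ and all $A_c$ have $\|x\|<1/M$, so they are interior. Let $\Pi_A$ be the orthogonal projection onto the complement of
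$$V(A)=\{(Az,\sqrt b\,z):z\perp\mathbf1\}.$$
For these matrices, $(v,\sqrt b\,x)=\Pi_A(Au,0)$, and this vector has norm $S_b(A)$. Let $D$ be this vector for $\bar A$, with weight offset $x_0$.

Put $E_c=A_c-\bar A$ and $Y_c=\Pi_{A_c}(\bar Au,0)$. Then
$$Y_c=\Pi_{A_c}D+\Pi_{A_c}(E_cx_0,0),\qquad \|E_cx_0\|\le\sigma\zeta/\sqrt b.$$
Since $D\perp V(\bar A)$, its inner product with a unit vector $(A_cz,\sqrt b\,z)\in V(A_c)$ equals $\langle D,(E_cz,0)\rangle$, which is at most $\sigma\zeta/\sqrt b$. Therefore
$$\|Y_c-D\|\le2\sigma\zeta/\sqrt b\le\sigma/4 .$$
Finally,
$$G_c=\langle Y_c,\Pi_{A_c}(A_cu,0)\rangle=\|Y_c\|^2+\langle Y_c,(E_cu,0)\rangle.$$
The first expression bounds $|G_c|$. When averaging the second, we may replace $Y_c$ by $Y_c-D$ in the inner product, because $\bar E=0$. This bounds $\bar G$. □

## C Proof of Theorem 4.1

It suffices to treat $M=2$ and $d=3$. Padding with zero rows and duplicating the second objective preserves the gap and multiplies heterogeneity by at most $\sqrt M$. Applying the two-objective result at $(\zeta/\sqrt M,Z/\sqrt M)$ then gives the general statement.

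### C.1 A small floor forces approximate ascent

A *profile* is a finitely supported distribution on $3\times2$ matrices, each having a common third coordinate $z$ in its two columns. Bars denote expectations. The mean step $\bar v=\mathbb E[A\phi(A)]$ has third coordinate $\bar z$.

For positive $\eta,\varrho,y$, call a profile *$(\eta,\varrho,y)$-admissible* if its support has Frobenius diameter at most $\eta$, its columns have norm at most $\varrho$, and $\bar z>y$.

**Lemma C.1.** *If $\Phi_{200\varrho}(12\eta)<y^2/4$, there is $w\in\Delta_2$ such that every $(\eta,\varrho,y)$-admissible profile satisfies*
$$\langle\bar Aw,\bar v\rangle\ge-5y\|\bar v\|.\tag{1}$$

*Proof.* Suppose there is no such $w$. Then admissible profiles exist, so $y<\varrho$. We construct an instance on which every iterate has gap at least $y^2/4$, for all small $\alpha$.

**Step 1: Profiles on which both objectives lose.** Each $w$ violates (1) for some admissible profile. By continuity, we may take its masses rational. By compactness, finitely many profiles suffice for all $w$.

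Write $\nu=\bar v/\|\bar v\|$. The minimax theorem gives a mixture of these profiles under which both entries of $\bar A^\top\nu$ average less than $-5y$. Make the mixture rational and express it by repetition. Represent all profiles with the same number $C$ of equally weighted clients, and include all cyclic relabelings of the clients.

We obtain $n$ profiles, with gradients $g_i^{j,c}$ and directions $\nu_i$, such that
$$\sum_{i=1}^n\langle g_i^{j,c},\nu_i\rangle<-5ny\qquad\text{for all }j,c.\tag{2}$$
The left side does not depend on $c$, and neither does $\sum_iz_i^c$.

**Step 2: A path.** Call the third coordinate *height*, and write $\xi\in\mathbb R^2$ for the other two. Let $\nu_i'$ be the horizontal part of $\nu_i$. Starting at the origin, append four segments for each $i$:

1. a *flight* with displacement $\nu_i$, carrying profile $i$;
2. a vertical *lift* of height one;
3. a flight with displacement $(-\nu_i',1)$, carrying the profile whose gradients all equal $y(-\nu_i',1)$;
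4. another lift.

Repeat this path periodically in height. It rises strictly and has $\|\xi\|\le1$. Each segment occupies its own horizontal slab. On the slab of a flight, let the objectives be affine with the prescribed gradients.

**Step 3: The lifts.** Fix a small $m>0$. Let $\tau$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$, with $0\le\tau'\le2$. In a lift, let $s\in[0,1]$ be the local height and $\delta$ the horizontal offset from the path. Let $(a_-^{j,c},z_-^c)$ and $(a_+^{j,c},z_+^c)$ be the gradients below and above the lift.

Using rescaled copies of $\tau$ to interpolate, define a slope $\hat z_c(s)$ as follows. It passes from $z_-^c$ to $4\varrho$ on $[0,m^2]$, stays there until $2m$, and passes to $y$ on $[2m,3m]$. It equals $y$ until $1-3m$. It then follows the mirrored schedule and ends at $z_+^c$. Its client average is always at least $y$.

Let $B(\delta)\ge0$ be a smooth radial function, constant near zero and zero for $\|\delta\|\ge21m$. Its radial derivative lies in $[-4\varrho,0]$ and equals $-4\varrho$ on $[m,20m]$. Put $\tau_1=\tau((s-m)/m)$ and $\tau_2=\tau((s-1+2m)/m)$. On the lift, define
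$$\begin{aligned}J^{j,c}={}&\text{const}+\int_0^s\hat z_c+\big\langle(1-\tau(s))a_-^{j,c}+\tau(s)a_+^{j,c},\,\delta\big\rangle\\&+\tau_1B(\delta)+\tau_2\big(B(0)-B(\delta)\big)+D_j\tau(s).\end{aligned}$$
With matching additive constants, this joins the affine pieces smoothly.

If $D_j=0$, each lift raises the objective along the path by $y+O(\varrho m)$, and each return flight raises it by an amount in $[y,2y]$. By (2), for small $m$ the total change over a period lies in $[-n\varrho,0)$. This change does not depend on $c$, by Step 1 and because $\int_0^1\hat z_c$ is the same affine function of $z_\pm^c$ in every lift. Choose $D_j\in(0,\varrho]$, equal on all $2n$ lifts, to make the change zero. The objectives are now periodic in height.

**Step 4: Global bounds.** Replace $\xi$ by $\chi(\xi)$. Here $\chi$ is smooth and 1-Lipschitz, has bounded second derivatives, fixes the disc of radius $2$, and takes values in the disc of radius $4$. The objectives and their first two derivatives become bounded, and $\|\delta\|\le5$.

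The horizontal gradient has norm at most $5\varrho$. The vertical derivative has absolute value at most $(4+20+168+2)\varrho$. Thus all gradients have norm at most $200\varrho$.

Each lift borders one profile with identical clients. The horizontal rows therefore contribute at most $\eta$ to heterogeneity. The slope $\hat z_c$ contributes at most $\eta$, and the vertical derivative of the inner product at most $10\eta$. Heterogeneity is at most $12\eta$.

**Step 5: The iterates follow the path.** Start at the origin. Below, $o(1)$ refers to $\alpha\to0$ and is uniform in time, and speeds are displacements per step divided by $\alpha$. Local models stay within $O(\alpha)$ of $\bar\theta_t$. Their gradients are therefore within $o(1)$ of those at $\bar\theta_t$.

In a lift, each vertical derivative is at least $\hat z_c-4\varrho\|\delta\|$, because the remaining terms increase with height. Choose $m$ with $80\varrho m\le y/4$. As long as the offset of $\bar\theta_t$ from the path is at most $20m$, both global gradients have third coordinate at least $y/2$. The vertical speed of $\bar\theta_t$ is also at least $y/2$, whatever weights are used. Both facts hold in flights too.

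The offset changes as follows, up to $o(1)$.

- In a flight, each client sees a constant matrix for $O(1/\alpha)$ consecutive steps, apart from $O(1)$ steps at the ends. By fading memory, the offset changes by $o(1)$ throughout the flight.
- On each of $[0,m^2]$ and $[1-m^2,1]$, it grows by at most $10\varrho m^2/y\le m$.
- On each of $[m^2,2m]$ and $[1-2m,1-m^2]$, the vertical speed is at least $2\varrho$. The offset grows by at most $5m$.
- On $[2m,1-2m]$, the term $B$ reduces any offset in $[m,20m]$ at speed at least $2\varrho$. The vertical speed is at most $200\varrho$. For small $m$, the offset is therefore at most $m+o(1)$ on exit.

By induction over lifts, the offset never exceeds $13m+o(1)<20m$. Hence $\mathcal G(\bar\theta_t)\ge y^2/4$ for all $t$, contradicting the hypothesis. □

### C.2 Choice of scales

Set
$$\gamma=10^{-3},\quad n=\lfloor\log_2(Z/\zeta)\rfloor,\quad \ell_k=\frac{2^k\zeta}{72},\quad r=\frac1{\gamma\ell_n},\quad q=\frac{\ell_0^2}{12r}.$$
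Then $Z/144<\ell_n\le1$ and $q\le\gamma\ell_0/12$. Choose $\Lambda_0$ so that $R\ge400r$.

Suppose $W_{\omega_R}(\zeta,Z)<c_0$. Since $\Phi_R$ is nondecreasing,
$$\sqrt{\Phi_R(\zeta)}<c_0\zeta^2Z,\qquad\sum_{k<n}\frac{\sqrt{\Phi_R(2^k\zeta)}}{\ell_k}\le144c_0.$$
Choose a positive nondecreasing sequence with $y_k$ slightly above $2\sqrt{\Phi_R(2^k\zeta)}$, for $k=0$ and for $k<n$. Put $y_n=y_{n-1}$ if $n\ge1$. For a small enough absolute $c_0$, we can ensure
$$y_0\le12\gamma q,\qquad\sum_{k=0}^ny_k/\ell_k\le\gamma.\tag{3}$$
Lemma C.1 applies with parameters $(6\ell_k,2r,y_k)$ for $k=0$ and for $k<n$. Call the resulting weights $w^{(k)}$, and write $w=w^{(0)}$.

Let $A[g,h]$ have columns $g+w_2h$ and $g-w_1h$. Then $A[g,h]w=g$, and every step lies on the line $g+\mathbb Rh$. Define
$$A_k(x)=A[(x,q,2y_k),(r,0,0)].$$
Its steady-state step has the form $(\psi_k(x),q,2y_k)$.

### C.3 The smallest scale

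**Lemma C.2.** *For both signs $e=\pm1$, we have $e\,\psi_0(e\ell_0)\ge\ell_0/2$.*

*Proof.* Suppose this fails for a sign $e$. For $p\in[0.45,0.55]$, put mass $p$ on $A_0(e\ell_0)$ and the remaining mass on
$$A[(-e\ell_0,q,2y_0),(r,-e\ell_0,0)].$$
This profile is $(6\ell_0,2r,y_0)$-admissible. It has $\bar Aw=(\bar x,q,2y_0)$ with $\bar x=e\ell_0(2p-1)$.

Put $X=\bar v_1$ and $Y=\bar v_2+e\ell_0\bar v_1/r$. The functional defining $Y$ vanishes on $(r,-e\ell_0,0)$. It therefore does not depend on the weights chosen for the second matrix, and
$$Y=q+\frac{\ell_0}{r}\big(p\,e\,\psi_0(e\ell_0)-(1-p)\ell_0\big)<q+12q(1.5p-1)<-q .$$
Since $\|\bar v\|\le2|X|+|Y|+2y_0$, inequality (1) gives
$$0\le\bar xX+(q+10y_0)|X|-(q-5y_0)|Y|+14y_0^2 .$$
By (3), it follows that $\bar xX+2q|X|>0$ for every such $p$.

Thus $X$, which is continuous in $p$, has constant sign. At one endpoint of the interval, $\bar xX=-\ell_0|X|/10$. This contradicts $2q<\ell_0/10$. □

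### C.4 Propagation across scales

For $k<n$, put $\mu_k=\max\{q,2y_{k+1}\}$ and $\rho_k=\mu_k/\ell_k$. By (3), $\sum_k\rho_k\le5\gamma$. Define $\kappa_0=1/2$ and $\kappa_{k+1}=\kappa_k-30\rho_k$. Every $\kappa_k$ lies in $[1/4,1/2]$.

**Lemma C.3.** *For $0\le k\le n$ and $e=\pm1$, we have $e\,\psi_k(e\ell_k)\ge\kappa_k\ell_k$.*

*Proof.* Lemma C.2 is the base case. Assume the claim for some $k<n$.

Consider profiles supported on matrices $A_k(x)$ and $A_{k+1}(x)$, with $x$ in an interval of length $3\ell_k$. They are $(6\ell_k,2r,y_k)$-admissible. They satisfy $\bar Aw^{(k)}=(\bar x-x^*,q,\bar z)$, where $x^*=(w_1-w_1^{(k)})r$ does not depend on the profile. Inequality (1) implies
$$(\bar x-x^*)\bar\psi+q^2+\bar z^2\ge-5y_k(|\bar\psi|+q+\bar z).$$
If $|\bar\psi|\ge\mu_k$, this gives $(\bar x-x^*)\operatorname{sign}\bar\psi\ge-10\mu_k$. Hence any two such profiles $Q_+,Q_-$ satisfy
$$\bar\psi(Q_+)\ge\mu_k\ \text{ and }\ \bar\psi(Q_-)\le-\mu_k\quad\Longrightarrow\quad\bar x(Q_-)-\bar x(Q_+)\le20\mu_k.\tag{4}$$

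We prove the claim for $e=1$; the other sign is symmetric. Write $\kappa=\kappa_k$, $\kappa'=\kappa_{k+1}$, $\rho=\rho_k$, and $\psi_k(-\ell_k)=-H\ell_k$, so that $H\ge\kappa$. Suppose $\psi_{k+1}(2\ell_k)<2\kappa'\ell_k$.

Let $Q_+$ put mass $p=(H+\rho)/(H+\kappa)$ on $A_k(\ell_k)$. Let $Q_-$ put mass $p'=(H-\rho)/(H+2\kappa')$ on $A_{k+1}(2\ell_k)$. Each puts its remaining mass on $A_k(-\ell_k)$. These profiles satisfy the premises of (4). However,
$$\frac{\bar x(Q_-)-\bar x(Q_+)}{\ell_k}=3p'-2p\ge\frac{H}{H+2\kappa'}\cdot\frac{(H-\kappa)+120\rho}{(H-\kappa)+2\kappa}-8\rho .$$
The first factor is at least $1/3$. The second is at least $120\rho$, because $2\kappa\le1$ and $120\rho\le1$. The right side is thus at least $32\rho$, contradicting (4). □

### C.5 Final step

Suppose $w_1\ge1/2$. The second column of $A_n(\ell_n)$ has first coordinate at most $\ell_n-r/2\le-r/4$. By Lemma C.3, its inner product with the steady-state step is at most
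$$-\frac{r\ell_n}{16}+q^2+4y_n^2\le-\frac1{16\gamma}+1<-1 .$$
This violates safety. If $w_2\ge1/2$, use the first column of $A_n(-\ell_n)$ instead. Theorem 4.1 follows. □

## D Proof of Theorem 4.2

### D.1 The scale function and safety

By Lemma B.1(a), $s(\cdot)$ is 1-Lipschitz. When $s=s(A)>0$, it has two further properties.

- **(S1)** If $s<1$, then $S_i(A)\le s$ for all $i\le\lceil P(s)\rceil$.
- **(S2)** If $i>P(s)$, then $S_i(A)\ge s$.

For (S1), the infimum defining $s$ is attained at some index $j$, since $s_i$ decreases to zero while $S_i$ is positive and nondecreasing. Then $s_j\le s$, so $j\ge\lceil P(s)\rceil$ and $S_i\le S_j\le s$. For (S2), use $s_i<s\le\max(s_i,S_i)$.

Index $0$ gives a safe step by Lemma B.1(b), since $b_0=1$. If $i\ge1$ and $a_i(s)>0$, then $s<s_{i-1}$. Property (S1) gives $\sqrt{b_i}\,S_i\le1$, so this step is safe too. Safety is preserved by convex combinations, and the step is zero when $s(A)=0$. Thus Algorithm 1 is safe.

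### D.2 The ascent inequality

**Lemma D.1.** *If $\|A_c-\bar A\|_F\le\zeta$ for all $c$, the mean step $\bar v$ of Algorithm 1 satisfies*
$$\langle\bar Au,\bar v\rangle\ge\tfrac18\mathcal G(\bar A)-O\big(\zeta^2f(32M\zeta)^2\big).$$

*Proof.* Write $\sigma_i=S_i(\bar A)$, $G_{i,c}=\langle\bar Au,A_c\lambda_{b_i}(A_c)\rangle$, and $t=16\zeta$. Note that $f(1)=W_f(1,1)\ge1$. If $t\ge1/(2M)$, Lemma B.1(c) already gives the claim. So assume $t<1/(2M)$.

**Case 1: $s^*=\max_cs(A_c)>t$.** Let $k=\lfloor P(s^*)\rfloor$. Every index used by a client is at least $k$. By (S2) and Lipschitz continuity, $\sigma_{k+1}>15\zeta$, and $S_i(A_c)>14\zeta$ for all $i>k$ and all $c$.

If $\sigma_k\ge3\zeta$, the last part of Lemma B.1(c) applies to every term, and we are done.

Otherwise, Lemma B.1(d) gives $|G_{k,c}|\le24\zeta^2$, while (c) gives $G_{i,c}\ge182\zeta^2$ for $i>k$. Hence
$$\langle\bar Au,\bar v\rangle\ge\bar G_k\ge\tfrac12\sigma_k^2-2\sigma_k\zeta^2 .$$
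By Lemma B.1(a), $b_k\ge1$ and $s_k\ge s^*$, we have
$$\sigma_k\ge\sigma_{k+1}/\sqrt{b_{k+1}}=\sigma_{k+1}s_k\ge240\zeta^2.$$
The inner product is therefore at least $\sigma_k^2/4\ge\mathcal G(\bar A)/4$.

**Case 2: $s(A_c)\le t$ for all $c$.** We compare each client's mixture with the common mixture $a_i(t)^2$. Put
$$\hat\sigma^2=\sum_ia_i(t)^2\sigma_i^2\ge\mathcal G(\bar A).$$
Fix a client and write $s=s(A_c)$. If $s=0$, all its $S_i$ and $G_{i,c}$ vanish, so the two mixtures agree. Otherwise, (S1) shows that every index used in either mixture has $S_i(A_c)\le s$, and hence $\sigma_i\le t+\zeta$. In both situations, Lemma B.1(d) applies to the indices involved.

For $s>0$, let $\delta=a(s)-a(t)$. The vector $a$ moves at speed $\pi/2$ as a function of $P$. Since $f$ is nondecreasing, $\|\delta\|\le2\pi f(t)\log(t/s)$. Using $s\log^j(t/s)\le t$ for $j=1,2$, we obtain
$$\Big|\sum_i\big(a_i(s)^2-a_i(t)^2\big)G_{i,c}\Big|\le4\hat\sigma s\|\delta\|+4ts\|\delta\|^2=O\big(\hat\sigma\,tf(t)+t^2f(t)^2\big).\tag{5}$$

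For the common mixture, let $Z=s_{\lfloor P(t)\rfloor-1}\in[t,1]$. Every index it uses has $b_i^{-1/2}\le Z$. Also $\int_t^Zf(x)\,dx/x\le1/2$, so the hypothesis $W_f(t,Z)\ge1$ gives $Z\le2f(t)/t$. Lemma B.1(d) now yields
$$\sum_ia_i(t)^2\bar G_i\ge\tfrac12\hat\sigma^2-2\hat\sigma\zeta^2Z\ge\tfrac12\hat\sigma^2-\hat\sigma\,tf(t).$$
Combining this with (5) and Young's inequality gives $\langle\bar Au,\bar v\rangle\ge\hat\sigma^2/4-O(t^2f(t)^2)$. □

For FIRM, rescale instead so that $b=\beta/2=1$. If $\zeta\ge1/(8M)$ or $\sigma\ge3\zeta$, use Lemma B.1(c). Otherwise, part (d) gives $\bar G\ge\sigma^2/4-4\zeta^4$. After undoing the scaling, the ascent inequality holds with error $O(M^2\zeta^4/\beta)$.

### D.3 Final convergence rate

We have $\|\theta_t^c-\bar\theta_t\|\le2\alpha KR$. Each local gradient is therefore within $\ell=2\alpha KLR$ of its value at $\bar\theta_t$. The matrices $A_c(\theta_t^c)$ lie within $\zeta+2\sqrt M\ell\le2\zeta$ of their mean. The gap of that mean differs from $\mathcal G(\bar\theta_t)$ by at most $2R\ell$.

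Let $F$ be the average of all the $J^{j,c}$. Let $\mathcal E$ be the error in the ascent inequality at radius $2\zeta$. Averaging at the server does not change $\bar\theta_t$, so smoothness gives
$$F(\bar\theta_{t+1})-F(\bar\theta_t)\ge\alpha\Big(\tfrac18\mathcal G(\bar\theta_t)-\mathcal E-2R\ell-\tfrac12\alpha LR^2\Big).$$
Summing over $t<T$ and using $F(\bar\theta_T)-F(\bar\theta_0)\le\Delta$ proves the bounds for both Algorithm 1 and FIRM. □
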